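# The Price of Negative Inputs in the Strong Lottery Ticket Hypothesis for Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On non-negative inputs, logarithmically many random filters can be pruned to approximate any convolutional kernel with $m$ weights. Later constructions also handle signed inputs, but spend filters on every input channel. We show that this cost is unavoidable. With high probability, no pruning of a random bias-free ReLU layer with $(2-\eta)m$ filters determines even the average of $m$ signed inputs to within $\exp(-C\log^3 m)$, whatever is computed afterwards. The constant $2$ is optimal. A target with $k$ parameters can therefore require a random network with about $2k^2$ parameters, at any depth. For two layers and constant error, we determine the number of filters up to logarithmic factors: it is $m$ without biases and $\sqrt m$ with random biases.

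## 1 Introduction

The *strong lottery ticket hypothesis* (SLTH) says that a large enough random network can be made to approximate a given smaller one just by deleting weights. Malach et al. (2020) proved it for dense networks, and Pensia et al. (2020) and Orseau et al. (2020) made the dependence on the accuracy logarithmic. These proofs handle signed inputs through the identity $a=\sigma(a)-\sigma(-a)$, where $\sigma$ is the ReLU, applied to one input coordinate at a time.

For convolutional neural networks (CNNs), da Cunha et al. (2022) assumed non-negative inputs instead. The ReLU can then be kept linear while each filter reads many coordinates. Their Lemma 1 approximates a kernel with $m$ weights to error $\varepsilon$ using only $O(\log(m/\varepsilon))$ random filters and a $1\times1$ convolution. Burkholz (2022) and Ferbach et al. (2023) removed the sign assumption, but their first layer is again wider than the number of input channels.

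So how many random filters does *one kernel* need when its input may be negative? Expressivity is no obstacle, since the two filters $\mathbf K$ and $-\mathbf K$ compute $\mathbf K*\mathbf X$ exactly. Neither is the number of masks, since one target is enough to pose the question.

**Our contributions.** We show that at high accuracy the coordinate-by-coordinate identity is asymptotically optimal, including its factor $2$.

> **Informal version of Theorem 1.** Fix $\eta>0$ and draw $n\le(2-\eta)m$ random filters on $m$ inputs. With probability $0.99$, for every pruning, there are two inputs in $[-1,1]^m$ that have identical ReLU activations and whose averages differ by at least $\exp(-C\log^3(2n))$. On the other hand, $2m+O(1)$ random filters can be pruned so as to lose no information.

Later layers cannot separate these two inputs, even if they are trained. In particular, logarithmic overparameterization, measured in parameters as in da Cunha et al. (2022), is false for signed inputs at every depth.

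For their two-layer block, the obstruction is already present at constant error. Random biases remove exactly half of its exponent (Theorem 2):

| Setting | Filters necessary for error $1/2$ | Filters sufficient for error $\varepsilon$ |
|---|---|---|
| Non-negative inputs | – | $O(\log\frac m\varepsilon)$ (da Cunha et al., 2022) |
| Signed inputs, random biases | $\Omega(\sqrt m/\log^{3/2}m)$ **(new)** | $O(\sqrt m\log\frac m\varepsilon)$ **(new)** |
| Signed inputs, no biases | $\Omega(m/\log^3m)$ **(new)** | $O(m\log\frac m\varepsilon)$ (Pensia et al., 2020) |

**Roadmap.** Section 2 contains the statements and the ideas behind them. Section 3 proves the two main lemmas. The appendices deduce Theorem 1, prove Theorem 2 and give the matching constructions.

### 1.1 Related Work

The earlier lower bounds for weight pruning that we know of compare the number of masks with the size of a family of targets (Pensia et al., 2020; Ferbach et al., 2023; Natale et al., 2024). For one output channel and unrestricted sparsity, this comparison gives only $\Omega(\log(1/\varepsilon))$ filters. Ferré et al. (2026) prove polynomial lower bounds for a single target in two-layer networks, but only allow whole neurons to be removed. Our bounds allow arbitrary masks. Fischer & Burkholz (2021) extend the SLTH to networks with biases. Here biases serve to reduce the width.

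A ReLU layer on $\mathbb R^m$ needs $2m$ neurons to be injective (Daskalakis et al., 2020; Puthawala et al., 2022). This holds for all weights and says nothing about a single functional, for which two neurons suffice. Theorem 1 shows that for pruned random weights, one functional is asymptotically as expensive as the whole input.

Our Lemma 2 is a quantitative form of the Rado–Horn theorem (see Edmonds, 1965). Bownik et al. (2019) and Leake & Ravichandran (2016) obtain dimension-free partitions under stronger hypotheses, the latter through the mixed determinants that we also use. We need the whole range of ranks above one half, and accept a quasi-polynomial loss. Lemma 1 borrows volume sampling (Avron & Boutsidis, 2013) and the control of leverage scores by diagonal scaling (Forster, 2002; Cohen et al., 2015). Passing to a well-behaved submatrix before a union bound is in the spirit of Golovnev et al. (2018).

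## 2 Theoretical Results

At each position, a $d\times d\times c$ kernel acts on a patch $x\in[-1,1]^m$, where $m=d^2c$. We thus write a kernel as a vector $K\in\mathbb R^m$ and a layer of $n$ filters as an $n\times m$ matrix. We call $K$ *flat* if $|K_i|=1/m$ for all $i$. The averaging kernel is flat, and flat kernels have $\|K\|_1=1$.

Let $u_{tij}$, for $t\in[n]$, $i\in[m]$ and $j\in[q]$, be i.i.d. $\mathrm{Unif}([-1,1])$. A *pruned matrix* is any matrix with entries

$$W_{ti}=\sum_{j\in S_{ti}}u_{tij},\qquad S_{ti}\subseteq[q].$$

The sets $S_{ti}$ may depend on all the weights. Ordinary pruning is the case $q=1$, and larger $q$ is needed only for circular padding. Throughout, $\delta\in(0,1/2]$ and $\Lambda=2^qn/\delta$.

We write $\operatorname{rank}_\gamma(M)$ for the number of singular values of $M$ that are at least $\gamma$. The *term rank* $\nu(M)$ is the largest number of non-zero entries in distinct rows and columns. Our first step shows that pruning creates few accurate linear dependencies beyond those forced by its zeros.

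**Lemma 1** (Rank of pruned matrices)**.** *For each $\beta\in(0,1/2)$ there is $C$ with the following property. If $m\le n$, then with probability at least $1-\delta/2$, every submatrix $M$ of every pruned matrix satisfies*

$$\operatorname{rank}_\gamma(M)\ge(1-2\beta)\,\nu(M),\qquad\text{where }\gamma=\exp(-C\log^2\Lambda).$$

*Proof idea.* We rescale the rows and columns of a counterexample until a constant fraction of its significant entries can be predicted from the others. This is too unlikely for any mask to achieve. □

Next, we split a family of filters of large rank, together with the target, into two well-conditioned parts.

**Lemma 2** (Stable partition)**.** *For each $\alpha\in(1/2,1]$ there is $C$ with the following property. Let $\gamma\in(0,1]$, let $w_0$ be a unit vector, and let $w_1,\dots,w_n$ have Euclidean norm at most $1$. Suppose that $\operatorname{rank}_\gamma((w_t)_{t\in T})\ge\alpha|T|$ for all $T\subseteq[n]$. Then $w_0,\dots,w_n$ can be partitioned into two linearly independent families, each with least singular value at least $(\gamma/(n+2))^{C\log(n+2)}$.*

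*Proof idea.* We tensor each vector with a random direction in the plane. An accurate dependency among the resulting vectors would have to involve geometrically growing sets of indices, which is impossible after $O(\log n)$ steps. Volume sampling then rounds the directions to the two axes. □

**Theorem 1** (Arbitrary depth)**.** *For each $\eta\in(0,1)$ there is $C$ with the following property. If $n\le(2-\eta)m$, then with probability at least $1-\delta$, for every pruned matrix $W$ and every flat $K$ there are $x,x'\in[-1,1]^m$ such that*

$$\sigma(Wx)=\sigma(Wx')\qquad\text{and}\qquad\langle K,x-x'\rangle\ge\exp(-C\log^3\Lambda).$$

*Proof idea.* After setting some coordinates to zero, Hall's theorem and Lemma 1 give the hypothesis of Lemma 2. We switch off the filters in the part that does not contain the target. We then move in a direction that the target sees and the other filters do not. □

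For CNNs we use the zero-padded convolution of da Cunha et al. (2022),

$$(\mathbf K*\mathbf X)_{r,s}=\sum_{i,j,k}K_{i,j,k}\,X_{r-i+1,s-j+1,k}.$$

Inputs range over $[-1,1]^{D\times D\times c}$ with $D\ge d$, and the *error* of $g$ is $\sup_{\mathbf X}\|\mathbf K*\mathbf X-g(\mathbf X)\|_{\max}$.

**Corollary 1** (Convolutional networks)**.** *Let $\mathbf K$ be the $d\times d\times c$ averaging kernel, and let $\mathbf U\in\mathbb R^{d_1\times d_1\times c\times n}$ have i.i.d. $\mathrm{Unif}([-1,1])$ entries. Consider $g(\mathbf X)=F(\sigma((\mathbf U\odot\mathbf S)*\mathbf X))$. With $C=C(\eta)$, each statement below holds with probability at least $1-\delta$, simultaneously for all binary masks $\mathbf S$ and all maps $F$.*

1. *If $n\le(2-\eta)c$, the error is at least $d^{-2}\exp(-C\log^3(n/\delta))$.*
2. *If $n\le(2-\eta)c$ and the padding is circular instead, the error is at least $\exp(-C(d_1^2+\log(n/\delta))^3)$.*
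3. *If $d_1=d$, $n\le(2-\eta)d^2c$, and $F$ acts on each position separately, the error is at least $\exp(-C\log^3(n/\delta))$.*

These thresholds are attained by purely random networks.

**Proposition 1** (Two filters per input)**.** *Let $\varepsilon\in(0,1/2)$ and $m=d^2c$. Take a random bias-free CNN with kernel sizes $d,1,1$ and hidden widths $2m+O(\log\frac1\delta)$ and $O(\log\frac m{\varepsilon\delta})$. With probability at least $1-\delta$, it can be pruned to approximate any $\mathbf K$ with $\|\mathbf K\|_1\le1$ to error $\varepsilon$. With kernel sizes $d_1,d,1$, the first width can be $2c+O(\log\frac1\delta)$.*

Finally, consider the two-layer block $\mathbf V*\sigma(\mathbf U*\mathbf X)$ with a $1\times1$ kernel $\mathbf V$, possibly with biases. On each patch it computes

$$g(x)=\sum_{t=1}^nv_t\,\sigma(\langle u_t,x\rangle+b_t).$$

All weights, and the biases when present, are i.i.d. $\mathrm{Unif}([-1,1])$ and may be pruned.

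**Theorem 2** (Two layers)**.** *There are absolute constants $c_0,C>0$ such that the following hold for $m\ge2$ and $\varepsilon\in(0,1/2)$.*

1. *Suppose $n\le c_0m/\log^3m$ without biases, or $n\le c_0\sqrt m/\log^{3/2}m$ with biases. With probability at least $1-C/\log m$, every pruning of $g$ has error greater than $1/2$ on every flat kernel.*
2. *Suppose $n\ge Cm\log(m/\varepsilon)$ without biases, or $n\ge C\sqrt m\log(m/\varepsilon)$ with biases. With probability at least $1-\varepsilon$, for every $K$ with $\|K\|_1\le1$, some pruning of $g$ has error at most $\varepsilon$.*

*Proof idea.* The even part of $g$ must nearly vanish. By duality, the weights of the filters with $v_t>0$ and of those with $v_t<0$ then predict each other, through a rule with a short description. No such rule works for many input coordinates. With biases, however, a filter can keep about $\sqrt m$ of its smallest weights and remain linear. □

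### 2.1 Discussion on Theorems 1 and 2

**Size analysis.** Let the target average $k$ channels, and let $\varepsilon=\exp(-\log^4k)$. On non-negative inputs, a random network with $O(k\log^4k)$ parameters suffices. On signed inputs, Corollary 1 shows that a bias-free first layer needs $(2-o(1))k$ filters, hence $(2-o(1))k^2$ parameters before pruning. More generally, Theorem 1 shows that error $\varepsilon$ requires

$$n\ge\min\Big\{(2-\eta)m,\ \exp\big(\Omega_\eta(\log^{1/3}\tfrac1\varepsilon)\big)\Big\}.$$

The second term exceeds every power of $\log(1/\varepsilon)$.

**Limitations.** Theorem 1 concerns a first layer without biases, and we do not know whether its error bound can be made polynomial in $1/n$. It must tend to zero with $n$. Indeed, take $\lceil8\varepsilon^{-2}\log(1/\varepsilon)\rceil$ pairs of filters, and assign each coordinate to the first pair whose weights on it are within $\varepsilon$ of $1$ and $-1$. With probability $1-\varepsilon$, at most $\varepsilon m$ coordinates are unassigned. Summing the differences of the paired activations and dividing by $m$ then gives the average to within $3\varepsilon$. This also shows that Theorem 2 depends on the output weights having their initial scale.

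**Generalizations.** The lower bound with biases in Theorem 2 uses only $|b_t|\le1$, so it survives training the biases in that range. Lemma 3 in Appendix B holds for any fixed non-zero output weights in $[-1,1]$.

## 3 Technical Analysis

### 3.1 Notation and Conventions

The symbol $\|\cdot\|$ is the Euclidean or operator norm. For a square matrix $Q$, we write $Q_R$ for the principal submatrix on $R$. Empty determinants equal $1$, and $S-t$ abbreviates $S\setminus\{t\}$. A pruned entry with $S_{ti}\ne\emptyset$ has density at most $1/2$ and is almost surely non-zero.

Put $Q(M)=(I+MM^\top)^{-1}$. We call $M$ *$\theta$-degenerate* if all diagonal entries of $Q(M)$ and $Q(M^\top)$ are at least $\theta$, where $\theta\in(0,1]$. Permuting rows or columns, or adding zero ones, preserves this property. Moreover,

$$\|Q(M)-Q(M')\|\le\|M-M'\|.\tag{1}$$

To see this, note that $Q(M)$ is a diagonal block of the inverse of $\begin{pmatrix}I&M\\-M^\top&I\end{pmatrix}$. Such inverses have norm at most $1$, so the resolvent identity gives (1).

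### 3.2 Rank of Pruned Matrices (Proof of Lemma 1)

**Step 1: degeneracy is unlikely.** Let $M$ be an $n\times m$ matrix with independent entries. Suppose that those in a set $P$ of positions have density at most $1/\Gamma$, where $\Gamma\ge6\sqrt m/\theta$. We claim that

$$\mathbb P(M\text{ is }\theta\text{-degenerate})\le2^{|P|}\Big(\frac{6\sqrt m}{\theta\Gamma}\Big)^{\theta^2|P|/8}.\tag{2}$$

Let $P_t$ be the set of positions of $P$ in row $t$. Suppose that $M$ is degenerate, and write $Q=Q(M)$. Sample $R\subseteq[n]$ with probability proportional to $\det Q_R$. Then

$$\mathbb P(t\in R)=(Q(I+Q)^{-1})_{tt}\ge\theta/2.$$

By Cramer's rule, $\mathbb E[\mathbf 1_{t\in R}(Q_R^{-1})_{tt}]=\mathbb P(t\notin R)\le1$. Hence, with probability at least $\theta/4$, we have both $t\in R$ and $(Q_R^{-1})_{tt}\le4/\theta$. Removing other indices from $R$ can only decrease $(Q_R^{-1})_{tt}$. By averaging, there is a set $R$ of rows, each meeting $P$, with

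$$\sum_{t\in R}|P_t|\ge\theta|P|/4\qquad\text{and}\qquad(Q_R^{-1})_{tt}\le4/\theta\quad(t\in R).$$

Let $M_1$ consist of the rows in $R$, let $M_0$ consist of the others, and put $H=Q(M_0^\top)$. The Schur complement formula gives $Q_R^{-1}=I+M_1HM_1^\top$. Each row $w_t$ of $M_1$ therefore satisfies

$$w_t^\top Hw_t\le4/\theta.\tag{3}$$

Also $Q(M^\top)\preceq H\preceq I$, so the diagonal entries of $H$ are at least $\theta$.

Now fix one of the at most $2^{|P|}$ possible sets $R$. Condition on the entries outside $P$, and on an $M_0$ for which the diagonal entries of $H$ are at least $\theta$. By its trace, $H_{P_t}$ has $r_t\ge\theta|P_t|/2$ eigenvalues that are at least $\theta/2$. Let $O$ have corresponding orthonormal eigenvectors as its rows, and let $z$ be the part of $w_t$ on $P_t$. Inequality (3) confines $Oz$ to a set of diameter at most $\sqrt{32}/\theta<6/\theta$.

By Cauchy–Binet, $O$ has an $r_t\times r_t$ minor of absolute value at least $m^{-r_t/2}$. Conditioning on the other coordinates of $z$ shows that $Oz$ has density at most $(\sqrt m/\Gamma)^{r_t}$. So (3) has probability at most $(6\sqrt m/(\theta\Gamma))^{r_t}$. The rows are independent, and (2) follows.

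**Step 2: the union bound.** For a large constant $C_0=C_0(\beta)$, set

$$h=\lceil\log_2(6\Lambda/\beta)\rceil,\quad G=h+\lceil C_0\log_2\Lambda\rceil,\quad J=\lceil2\log_2n\rceil+2,\quad L=\lceil GJ/\beta\rceil.$$

A *pattern* consists of $N\ge1$ positions, each with a non-empty set $S_{ti}$ and an integer $e_{ti}\in[-h,2L]$, such that $e_{ti}\ge G-h$ for at least half of them. Its matrix has entries $2^{e_{ti}}\sum_{j\in S_{ti}}u_{tij}$ at these positions and zeros elsewhere.

Apply (2) with $\theta=\beta/6$ and $\Gamma=\Lambda^{C_0}$. The probability that some pattern has a $\theta$-degenerate matrix is at most

$$\sum_{N\ge1}\Big[n^22^q(2L+h+1)\cdot2\Big(\frac{6\sqrt n}{\theta\Lambda^{C_0}}\Big)^{\theta^2/16}\Big]^N.$$

Since $L=O_\beta(C_0\log^2\Lambda)$, the bracket is at most $\Lambda^{-2}$ for large $C_0$. The sum is then at most $\delta/2$. Assume from now on that no such pattern exists.

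**Step 3: rescaling a counterexample.** Put $\gamma=2^{-2L}$. Passing to a submatrix does not increase $\operatorname{rank}_\gamma$. It is thus enough to exclude a $k\times k$ submatrix $M$ with non-zero diagonal, after a permutation, and with $\operatorname{rank}_\gamma(M)<(1-2\beta)k$.

For integer vectors $a,b\in[-L,L]^k$, let $M^{a,b}=(2^{a_t+b_i}M_{ti})$ and

$$\Psi(a,b)=\tfrac12\log_2\det\big(I+M^{a,b}(M^{a,b})^\top\big)-(1-\beta)\sum_{t=1}^k(a_t+b_t).$$

We have $\|M\|\le nq\le\Lambda$. When all exponents equal $L$, it follows that

$$\Psi\le2(1-2\beta)kL+k\log_2(1+\Lambda)-2(1-\beta)kL\le-\beta kL.$$

Let $(a,b)$ minimize $\Psi$, and write $\tilde M=M^{a,b}$. The determinant is at least $1$, so some diagonal position has $a_t+b_t\ge\beta L\ge GJ$.

Halving row $t$ multiplies the determinant by $(1+3Q(\tilde M)_{tt})/4$. If $a_t>-L$, minimality therefore gives

$$Q(\tilde M)_{tt}\ge(4^\beta-1)/3\ge\beta/3.\tag{4}$$

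Likewise, $Q(\tilde M^\top)_{ii}\ge\beta/3$ if $b_i>-L$.

Let $N_j$ count the non-zero entries with $a_t+b_i\ge jG$. Since $N_1\le n^2$ and $N_J\ge1$, some $1\le j<J$ has $N_{j+1}\ge N_j/2$. Obtain $M'$ from $2^{-jG-h}\tilde M$ by zeroing the entries with $a_t+b_i<jG$. Then $M'$, put back in its original positions, is the matrix of a pattern.

Scaling $\tilde M$ down preserves (4). The zeroed entries form a matrix of norm at most $nq2^{-h}\le\beta/6$. By (1), $Q(M')_{tt}\ge\beta/6$ whenever $a_t>-L$. If $a_t=-L$, then row $t$ of $M'$ is zero and $Q(M')_{tt}=1$. The same holds for columns, so $M'$ is $\beta/6$-degenerate. This contradicts Step 2. □

### 3.3 Stable Partition (Proof of Lemma 2)

Let $\Omega=\{0,\dots,n\}$ and $N=n+1$. Set $R=4N^2$ and $\tau=\gamma/(4R^2N^2)$, and let $J$ be the least positive integer with $(2\alpha)^{J-1}\ge N$.

For unit vectors $z_t\in\mathbb R^2$, put $y_t=w_t\otimes z_t$, as in the usual linear representation of a matroid union. Let $\Delta_S(z)$ be the Gram determinant of $(y_t)_{t\in S}$. Let $Z(S)$ be its mean over independent uniform $z_t$. We prove by induction on $|S|$ that

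$$Z(S)\ge\tfrac12\tau^{2J}Z(S-t_0)\qquad\text{for all }t_0\in S\subseteq\Omega.\tag{5}$$

**Step 1: typical directions.** Write $V=\sqrt{\Delta_S}$ and $V_s=\sqrt{\Delta_{S-s}}$. By induction $Z(S-s)>0$, so $V_s>0$ almost surely, by analyticity. Call $z$ *regular* if all $V_s$ are positive and replacing any single $z_t$ by any unit vector multiplies $V$ and each $V_s$ by at most $R$.

As a function of $z_t$, each Gram determinant is constant or a positive semidefinite quadratic form. Such a form is at least its maximum times $\langle z_t,e\rangle^2$, where $e$ is a top eigenvector. For uniform $z_t$, we have $\mathbb P(|\langle z_t,e\rangle|<1/R)\le1/R$.

Now sample $z$ with density $\Delta_{S-t_0}/Z(S-t_0)$. A positive semidefinite form on the circle is at most twice its mean. So the conditional density of each $z_t$ given the others is at most $2$, relative to the uniform law. Hence $z$ is regular with probability at least $1-2N^2/R=1/2$. To obtain (5), it suffices to show that every regular $z$ satisfies

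$$V>\tau^JV_*,\qquad\text{where }V_*=V_{s_*}=\max_sV_s.$$

**Step 2: growth.** Suppose otherwise, and let $T_j=\{s\in S:V_s\ge\tau^jV_*\}$. Fix $0\le j<J$, an index $t\in T_j$ and a unit vector $z'\in\mathbb R^2$. Write

$$w_t\otimes z'=\sum_{s\in S-t}c_sy_s+r,$$

with $r$ orthogonal to these $y_s$. After replacing $z_t$ by $z'$, the volume $V$ becomes $\|r\|V_t$, and $V_s$ becomes at least $|c_s|V_t$. Regularity gives

$$\|r\|\le RV/V_t\qquad\text{and}\qquad|c_s|\le RV_s/V_t.$$

Dropping $r$ and all terms with $s\notin T_{j+1}$ therefore causes an error of at most $RN\tau^{j+1}V_*/V_t$.

Let $E$ be the span of the $y_s$ with $s\in T_{j+1}-s_*$. The case $t=s_*$ shows that $y_{s_*}$ is within $RN\tau^{j+1}$ of $E$. For any other $t\in T_j$, we have $|c_{s_*}|\le R\tau^{-j}$. In all cases,

$$\operatorname{dist}(w_t\otimes z',E)\le RN\tau+R^2N\tau\le\gamma/(2N).$$

Consider the matrix with rows $w_t\otimes e_1$ and $w_t\otimes e_2$, for $t\in T_j$. It has the singular values of $(w_t)_{t\in T_j}$, each twice. It is also at distance less than $\gamma$ from a matrix of rank at most $|T_{j+1}|-1$. Thus

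$$|T_{j+1}|-1\ge2\operatorname{rank}_\gamma((w_t)_{t\in T_j})\ge2\alpha(|T_j|-1).$$

Every $w_t$ has norm at least $\gamma$, so the first inequality gives $|T_1|-1\ge2$. Iterating yields $|T_J|-1\ge2(2\alpha)^{J-1}\ge2N$, which is impossible. This proves (5).

**Step 3: rounding.** Let $G$ be the Gram matrix of $w_0,\dots,w_n$. Expand the exterior product of the $y_t$ in the coordinates of the $z_t$. These coordinates are uncorrelated and have mean square $1/2$, so

$$Z(S)=2^{-|S|}\sum_{A\subseteq S}\det G_A\,\det G_{S\setminus A}.$$

Sample an ordered partition $(A,B)$ of $\Omega$ with probability proportional to $\det G_A\det G_B$. By Cramer's rule and (5),

$$\mathbb E\big[\operatorname{tr}G_A^{-1}+\operatorname{tr}G_B^{-1}\big]\le\sum_{t\in\Omega}\frac{Z(\Omega-t)}{Z(\Omega)}\le2N\tau^{-2J}.$$

Some partition therefore has both least singular values at least $\tau^J/\sqrt{2N}$. Since $J=O_\alpha(\log(n+2))$, this is the stated bound. □

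## A Indistinguishable Inputs (Proof of Theorem 1 and Corollary 1)

Set $\kappa=2-\eta/2$, $\beta=\eta/16$ and $\alpha=(1-2\beta)/\kappa>1/2$.

**The case $m\le n$.** Assume the event of Lemma 1, and fix $W$ and $K$. For $J\subseteq[m]$, let $T(J)$ be the set of rows supported within $J$. Choose $J$ maximizing $|T(J)|-\kappa|J|$. The maximum is non-negative and $n<\kappa m$, so $J\ne[m]$. We use only inputs vanishing on $J$, and so may discard the columns in $J$ and the rows in $T(J)$.

For a set $T$ of remaining rows, let $\mathcal N(T)$ be the set of remaining columns in which they have a non-zero entry. Maximality gives $|T|\le\kappa|\mathcal N(T)|$. By the defect form of Hall's theorem, the term rank of these rows is

$$\min_{T'\subseteq T}\big(|T|-|T'|+|\mathcal N(T')|\big)\ge|T|/\kappa.$$

By Lemma 1, their $\operatorname{rank}_\gamma$ is at least $\alpha|T|$.

Divide the remaining rows by $\Lambda$ to obtain vectors $w_t$ of norm at most $1$. Let $w_0$ be the unit vector proportional to $K$ on the remaining columns. Lemma 2, with $\gamma/\Lambda$ in place of $\gamma$, gives a partition $(A,B)$ with least singular values at least $\rho=\exp(-O_\eta(\log^3\Lambda))$. Say $0\in B$.

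There is a vector $p$ with $\|p\|\le\sqrt n/\rho$ and $\langle w_t,p\rangle=-1$ for all $t\in A$. There is also a unit vector $r$, orthogonal to $w_t$ for all $t\in B-0$, with $\langle w_0,r\rangle\ge\rho$. At $p$ and at $p+r$, the filters in $A$ output zero and the other filters agree. Scaling both points by $\rho/(2\sqrt n)$ gives $x,x'\in[-1,1]^m$ with

$$\sigma(Wx)=\sigma(Wx'),\qquad\langle\operatorname{sign}K,x-x'\rangle\ge\varepsilon_0:=\frac{\rho^2}{2\sqrt n}.\tag{6}$$

**General $m$.** Let $m_0=\lceil n/(2-\eta)\rceil\le\min\{m,n\}$, and take $\lfloor m/m_0\rfloor$ disjoint blocks of $m_0$ columns. By Markov's inequality, with probability at least $1-\delta$, at least half of the blocks satisfy the event of Lemma 1. There are then $M\ge m/(4n)$ such blocks. Each supports a pair $x_b,x_b'$ satisfying (6). Define

$$z_b=\big(Wx_b,\ Wx_b',\ \langle K,x_b-x_b'\rangle\big)\in\mathbb R^{2n+1}.$$

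Give the span of these vectors the norm whose unit ball is $\mathcal Z=\{\sum_b\lambda_bz_b:|\lambda_b|\le1\}$. The dual norm of a functional $f$ is $\sum_b|f(z_b)|$. By Auerbach's lemma, there is a basis of unit vectors whose coordinate functionals $f_j$ have norm $1$. Therefore

$$\sum_b\|z_b\|_{\mathcal Z}\le\sum_j\sum_b|f_j(z_b)|\le2n+1.$$

With $\mu=M/(2n+1)$, some block $b_0$ thus has $\mu z_{b_0}=\sum_b\lambda_bz_b$ with all $|\lambda_b|\le1$.

Put $x=\sum_b\lambda_bx_b$ and $x'=\sum_b\lambda_bx_b'$. These lie in the cube because the blocks are disjoint. We have $Wx=\mu Wx_{b_0}$ and $Wx'=\mu Wx'_{b_0}$, so their activations agree. Finally,

$$\langle K,x-x'\rangle\ge\frac{\mu\varepsilon_0}m\ge\frac{\varepsilon_0}{4n(2n+1)}=\exp(-O_\eta(\log^3\Lambda)).\qquad\square$$

*Proof of Corollary 1.* Two inputs with equal activations force an error of at least half the difference of their targets.

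For part 1, use inputs supported on position $(D,D)$. Only tap $(1,1)$ of each kernel acts on them. Theorem 1 applies with $m=c$ and $q=1$, and the target is $d^{-2}$ times a flat kernel.

For part 2, use spatially constant inputs. Each filter acts on each channel through the sum of its kept taps, so we take $m=c$ and $q=d_1^2$.

For part 3, consider the patch at $(D,D)$ and take $m=d^2c$ and $q=1$. □

## B Two Layers at Constant Error (Proof of Theorem 2, Part 1)

Here $q=1$, and $w_t$ denotes row $t$ of $W$.

**Lemma 3** (Nearly odd networks)**.** *Fix non-zero $v_1,\dots,v_n\in[-1,1]$ and $E\ge1$, and put $H=\sum_t1/|v_t|$. Suppose that $m\ge2$ and $m\ge C(n\log^3m+EH\log^2m)$ for a large absolute constant $C$. Then, with probability $1-O(1/m)$, no pruned matrix with at least $m/2$ non-zero columns satisfies*

$$\Big|\sum_tv_t\,|\langle w_t,x\rangle|\Big|\le E\qquad\text{for all }x\in[-1,1]^m.\tag{7}$$

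*Proof.* **Test matrices.** For each $k\le n$, fix a sign matrix $\Theta$ with $r=O(k\log m)$ rows such that

$$\|\Theta z\|_1\ge(r/8)\|z\|_{\max}\qquad\text{for all }4k\text{-sparse }z\in\mathbb R^n.\tag{8}$$

To see that one exists, take $\|z\|_{\max}=1$. A random sign vector has inner product at least $1$ in absolute value with $z$, with probability at least $1/2$. So $\|\Theta z\|_1\ge r/4$ except with probability $e^{-r/8}$. Take a union bound over the at most $(65m^2)^{4k}$ such sparse vectors with entries in $\frac1{32k}\mathbb Z$. Rounding to this grid changes $\|\Theta z\|_1$ by at most $r/8$.

**Classifying columns.** Let $\ell=1+\lfloor\log_2m\rfloor$ and $\xi=272E\ell/m$. The hypothesis ensures that $64e^3\ell\xi H\le1$. Call column $i$ *clean* if $|v_tu_{ti}|>\xi$ for all $t$. This fails with probability at most $\xi H\le1/8$, independently over $i$. Except with probability $e^{-m/32}$, at least $3m/4$ columns are clean.

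Suppose that $W$ satisfies (7) and has at least $m/4$ clean non-zero columns. Put $A=\operatorname{diag}(|v_t|)W$, and split its rows into two *sides* by the sign of $v_t$. For a set $S$ of rows, define

$$p(S)=\prod_{t\in S}\frac1{H|v_t|},\qquad\text{so that}\qquad p(S)\le1,\quad\sum_Sp(S)\le e.$$

For each non-zero column, name its supports on the two sides $S'$ and $S''$ so that $S'\ne\emptyset$ and $p(S')\le p(S'')$. Classify the column by the side containing $S'$ and by the power of two $k$ with $k\le|S'|<2k$. Some class has at least $m/(8\ell)$ clean columns. Write $A',A''$ for the corresponding sides and $a_i',a_i''$ for their columns. Restrict $\Theta$ to the coordinates of the first side.

**A short prediction rule.** By (7), $\|A'x\|_1\le E+\|A''x\|_1$ on the cube. For each row $\theta$ of $\Theta$, the minimax theorem gives

$$\min_{\|\phi\|_{\max}\le1}\|A'^\top\theta-A''^\top\phi\|_1=\max_{\|x\|_{\max}\le1}\big(\langle\theta,A'x\rangle-\|A''x\|_1\big)\le E.$$

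Stack the minimizers into a matrix $\Phi$. Then $\sum_i\|\Theta a_i'-\Phi a_i''\|_1\le rE$. At least $\mu=\lceil m/(16\ell)\rceil$ clean columns of our class contribute at most $16rE\ell/m$ each. After rounding the entries of $\Phi$ to multiples of $m^{-2}$, these columns satisfy

$$\|\Theta a_i'-\Phi a_i''\|_1\le17rE\ell/m=r\xi/16.\tag{9}$$

There are at most $(3m^2)^{rn}=\exp(O(kn\log^2m))\le e^{k\mu/2}$ rounded matrices.

**Each rule is unlikely to work.** Fix a class and a rounded $\Phi$. We bound the probability that column $i$ is clean and has some mask in this class satisfying (9).

Fix $S''$ and condition on the weights of the second side. If (9) has a $2k$-sparse solution in place of $a_i'$, fix one and call it $z$. By (8), any admissible $a_i'$ has $\|a_i'-z\|_{\max}\le\xi$. Cleanness then forces $S'\subseteq\operatorname{supp}z$, which leaves at most $4^k$ choices of $S'$. Each succeeds with probability at most

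$$\prod_{t\in S'}\frac\xi{|v_t|}=(\xi H)^{|S'|}p(S')\le(\xi H)^kp(S'').$$

Summing over $S'$ and $S''$ gives at most $e(4\xi H)^k$. Columns are independent, so the probability that $\mu$ of them succeed is at most

$$\binom m\mu\big(e(4\xi H)^k\big)^\mu\le(64e^2\ell\xi H)^{k\mu}\le e^{-k\mu}.$$

A union bound over $\Phi$ and the classes gives $2\sum_{k\ge1}e^{-k\mu/2}=O(1/m)$. □

*Proof of Theorem 2, part 1.* We may assume that $m$ is large. With probability at least $1-1/\log m$, all $1/|v_t|$ are at most $n\log m$. When set to zero above this level, each has mean at most $2\log m$ and variance at most $n\log m$. By Chebyshev's inequality, $H\le3n\log m$ with probability at least $1-2/\log m$. Condition on such a vector $v$.

Pruning $v_t$ is equivalent to pruning row $t$ and its bias, so we may leave $v$ intact. Suppose that a pruning $g$ has error at most $1/2$ on a flat $K$. Then at least $m/2$ columns are non-zero. Otherwise, let $x$ equal $\operatorname{sign}K$ on the zero columns and $0$ elsewhere. We would have $g(x)=g(-x)$, while the targets differ by more than $1$.

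Since the target is odd, $|g(x)+g(-x)|\le1$ on the cube. Without biases, this is (7) with $E=1$. Biases change each value of $g$ by at most $n$, so with biases (7) holds with $E=3n$. In both cases Lemma 3 applies when $c_0$ is small enough. □

## C Matching Constructions

We recall Corollary 3.3 of Lueker (1998). Let $X_1,\dots,X_N$ be i.i.d. and bounded, with density bounded below on an interval around $0$. Put $\mu_+=\mathbb E\max\{X_1,0\}$ and $\mu_-=\mathbb E\min\{X_1,0\}$, and fix $\xi>0$. Then the largest distance from a point of $[(\mu_-+\xi)N,(\mu_+-\xi)N]$ to the set of subset sums has expectation exponentially small in $N$.

We apply this to the *product law*, that of a product of two independent $\mathrm{Unif}([-1,1])$ variables. It has $\mu_\pm=\pm1/8$, and is unchanged by conditioning on the sign of one factor. By Markov's inequality:

**(RSS)** With probability $1-O(e^{-\Omega(N)})$, every point of $[-N/16,N/16]$ is within $O(e^{-\Omega(N)})$ of a subset sum.

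*Proof of Theorem 2, part 2.* Let $s=\lceil C\log(m/\varepsilon)\rceil$. We use $O(m^2)$ events, each failing with probability $O(e^{-\Omega(s)})$, and add up $O(m)$ errors of that size. Both totals are below $\varepsilon$ for large $C$. Unused filters are removed.

Without biases, we repeat the construction of Pensia et al. (2020). Give coordinate $i$ a group of $6s$ filters and prune their other inputs. With high probability, each sign occurs at least $s$ times among their weights $u_{ti}$. A filter outputs $v_tu_{ti}\max\{x_i,0\}$ if $u_{ti}>0$, and $v_tu_{ti}\min\{x_i,0\}$ otherwise. By (RSS), a subset of each kind has coefficients summing approximately to $K_i$.

With biases, let $\tau=1/(4\sqrt m)$ and use three pools of filters.

*Large coefficients.* Fewer than $4\sqrt m$ coordinates have $|K_i|>\tau$. Reserve $\lceil4\sqrt m\rceil$ groups of $6s$ filters, prune their biases, and treat these coordinates as above. A union bound over all pairs of a group and a coordinate makes this work for every $K$.

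*Small coefficients.* Take $n_1=\lceil16s/\tau\rceil$ filters. Call a weight *small* if $|u_{ti}|\le\tau$. Call a filter *safe* if $b_t\ge1/2$ and it has at most $2\sqrt m$ small weights. Keep only safe filters, and in them only the bias and small weights. Their pre-activations are non-negative on the whole cube, even after more input weights are pruned.

Fix $i$. By Markov's inequality, a filter has at most $\sqrt m$ small weights outside coordinate $i$ with probability at least $3/4$. It is therefore safe with $u_{ti}$ small with probability at least $\tau/8$. By the Chernoff bound, at least $s$ filters have this property, except with probability $e^{-s/4}$.

Condition on the biases and on which weights are small. The corresponding numbers $v_tu_{ti}/\tau$ are i.i.d. with the product law. By (RSS), we can prune column $i$ to approximate any $K_i\in[-\tau,\tau]$. Columns with large coefficients are pruned entirely from this pool.

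*The constant.* The second pool also outputs $\sum_{t\text{ safe}}v_tb_t\in[-n_1,n_1]$. Take $64n_1$ further filters and prune all their input weights. With high probability, at least $16n_1$ have positive bias. Their outputs $v_tb_t$ have the product law, so by (RSS) a subset approximately cancels the constant.

In total we used $O(s\sqrt m)$ filters. □

*Proof of Proposition 1.* Take two pools of $m+h$ filters. For each coordinate $i$ in turn, choose an unused filter from the first pool with weight $u\ge1/2$ on $i$, and one from the second with weight $u'\le-1/2$. This fails with probability at most $2\sum_{j>h}(3/4)^j\le\delta/2$ for a suitable $h=O(\log(1/\delta))$. Prune all other first-layer weights. Then

$$x_i=\sigma(ux_i)/u+\sigma(u'x_i)/u'.$$

The target is now a kernel of $\ell_1$ norm at most $4$, applied to $2m$ activations in $[0,1]$.

Lemma 1 of da Cunha et al. (2022) states that on inputs in $[0,1]$, with probability $1-\varepsilon'$, a random two-layer block with $O(\log(m'/\varepsilon'))$ filters can be pruned to approximate every kernel with $m'$ weights and $\ell_1$ norm at most $1$ to error $\varepsilon'$. Four parallel copies, with $m'=2m$ and $\varepsilon'=\min\{\varepsilon,\delta\}/8$, complete the network.

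For the second statement, keep only tap $(1,1)$ in the first layer and apply the same assignment to the $c$ channels. The target is then a $d\times d\times2c$ kernel of $\ell_1$ norm at most $4$ applied to the activations, and we conclude in the same way. □
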